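# Adopting Supplementary Network Technologies: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joe-Wong, Sen, and Ha model users who choose among a base wireless technology, a bundle of it with a higher-quality supplement, and no service. For linear congestion costs and uniformly distributed valuations, they show that adoption converges to a unique, asymptotically stable equilibrium. Their proof divides the state space into seven regions and uses Jacobians, Bendixson's criterion, and a topological argument. We prove the same theorem by adding two inequalities, each saying that a user prefers the option she picks. The sum shows that any two trajectories approach each other exponentially fast in a norm weighted by congestion. Existence, uniqueness, stability, and convergence all follow from this estimate. With Brouwer's theorem, the same inequalities prove the conclusion for continuous, strictly increasing congestion costs, atomless valuation distributions, and positive coverage.

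## I. Introduction

A wireless service provider (WSP) can relieve a crowded cellular network by selling access to a supplementary one, such as WiFi. Subscribers then react to congestion on both networks, and their reactions change that congestion. Before optimizing its prices, the WSP needs to know that this feedback settles at a predictable point.

Joe-Wong, Sen, and Ha [1, Theorem 1] provide this guarantee. They compute the eigenvalues of the Jacobian region by region, exclude periodic orbits with Bendixson's criterion for a piecewise-linear vector field, and deduce uniqueness by examining basins of attraction. We give a proof that needs none of these steps. It answers the following questions:

- *Why is there a single, globally stable equilibrium?* With linear congestion costs and positive coverage, the cost that a population imposes on one user is an inner product. Users' choices move against the population in this inner product (Prop. 2), so trajectories are drawn together (Theorem 1).
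- *How quickly does adoption settle?* In the same setting, the distance to equilibrium shrinks at least by the factor $e^{-\rho t}$, where $\rho$ is the rate at which users revise their choices. This rate holds for all prices and cannot be improved in general.
- *Are linear costs and uniform valuations needed for convergence?* No. With positive coverage, continuous and strictly increasing costs and an atomless valuation distribution suffice (Theorem 2).

The only outside result used for Theorem 1 is the existence and uniqueness of solutions to a Lipschitz differential equation.

Section II reviews earlier work and identifies the ideas we borrow. Section III presents the model and the main theorem, Section IV gives extensions, and Section V concludes. All proofs are in Appendix A. Appendix B checks that our formulation matches the threshold formulas of [1].

## II. Related Work

### A. Technology Adoption

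The model and the convergence theorem are due to [1], which builds on the adoption dynamics of Sen et al. [2]. When externalities are positive, as in [2] and in the bundling model of Guérin, de Oliveira, and Weber [3], several equilibria can coexist. We know of no proof written for the model of [1] other than the original.

### B. Congestion and Best-Response Dynamics

The dynamics of [1] are aggregate best-response dynamics for a heterogeneous population, in the sense of Ely and Sandholm [4]. The closest general results are those of Hofbauer and Sandholm [5], [6], who prove global convergence of perturbed best-response dynamics in stable games and potential games. They represent random choice as a penalized optimization problem using a Legendre transform, and build Lyapunov functions from the penalty. Their representation assumes payoff shocks with a positive density on the whole space. Here the shocks lie on a line segment, so that argument would have to be adapted. Our proof needs neither the representation nor a differentiable choice map.

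Zusai [7] proves stability in heterogeneous potential games through a dynamic on measures. Cianfanelli and Como [8] apply contraction theory to logit dynamics, for large noise or monotone separable games. Ghosh [9] studies best-response dynamics with finitely many players, and his treatment of congestion games also combines optimality inequalities.

Our ingredients are classical. Adding two optimality inequalities is the revealed-preference argument for quasilinear utilities; see Rochet [10]. In traffic assignment, Daganzo [11] proves uniqueness of equilibrium with heterogeneous tastes, and Cantarella [12] derives uniqueness from monotonicity of the choice map. That monotone operators generate contracting flows is a basic fact of the theory in Brezis [13]. One could also reach monotonicity by differentiating the expected maximum utility, which appears in the objective of Sheffi and Powell [14], but the direct argument makes this unnecessary. The function used for Theorem 2 is the Bregman divergence of the potential of Beckmann, McGuire, and Winsten [15]. Our contribution is to identify the inner product in which these ideas reduce the theorem of [1] to a few lines.

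## III. Technology Adoption Model

We first recall the model of [1] and rewrite its utilities in one formula. We then state the convergence theorem.

### A. User Adoption Decisions

Let $x_1$ and $x_{1+2}$ be the fractions of users holding the base plan and the bundle. The state $x=(x_1,x_{1+2})$ lies in the triangle

$$X=\{x\in\mathbb R^2: x_1\ge 0,\ x_{1+2}\ge 0,\ x_1+x_{1+2}\le 1\}.$$

A bundle user sends a fraction $\eta$ of her traffic, called the coverage factor, over Technology 2. The loads on the two networks are therefore

$$\ell_1(x)=x_1+(1-\eta)x_{1+2},\qquad \ell_2(x)=\eta x_{1+2}.$$

Each user has a valuation $\theta$, uniformly distributed on $[0,1]$. She receives utility $0$ without service, and otherwise

$$U_1=\theta q_1-\gamma_1\ell_1(x)-p, \tag{1}$$

$$U_{1+2}=(1-\eta)\big(\theta q_1-\gamma_1\ell_1(x)\big)+\eta\big(\theta q_2-\gamma_2\ell_2(x)\big)-p-\Delta. \tag{2}$$

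The qualities satisfy $0<q_1<q_2$, the congestion coefficients $\gamma_1,\gamma_2$ are positive, and the prices $p,\Delta$ are arbitrary real numbers. We take $0<\eta\le1$, as the thresholds of [1] require. Result 1 below covers $\eta=0$.

We identify the three options with the vertices of $X$: no service is $(0,0)$, the base plan is $(1,0)$, and the bundle is $(0,1)$. Let $b(\theta,x)$ be the option with the highest utility, with ties broken by a fixed order. The fractions of users who prefer each plan form the vector

$$H(x)=\int_0^1 b(\theta,x)\,d\theta\in X. \tag{3}$$

For a revision rate $\rho>0$, adoption evolves according to

$$\dot x=\rho\,\big(H(x)-x\big). \tag{4}$$

An *equilibrium* is a point $\bar x$ with $H(\bar x)=\bar x$. These definitions make sense for every $x\in\mathbb R^2$, and the dynamics are well posed:

**Proposition 1.** *The map $H$ is Lipschitz. Each initial state determines a unique solution of (4) for all $t\ge0$, and solutions starting in $X$ remain in $X$.*

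We now define

$$\langle u,v\rangle=\gamma_1\ell_1(u)\ell_1(v)+\gamma_2\ell_2(u)\ell_2(v),\qquad \|u\|=\sqrt{\langle u,u\rangle}. \tag{5}$$

Since $\eta>0$, the linear map $(\ell_1,\ell_2)$ is invertible, so (5) is an inner product on $\mathbb R^2$. The congestion cost in (1) is $\langle(1,0),x\rangle$, and that in (2) is $\langle(0,1),x\rangle$. Thus the utility of every option $a$ is

$$U_a(\theta,x)=w_\theta(a)-\langle a,x\rangle, \tag{6}$$

where $w_\theta(a)=U_a(\theta,0)$ collects the quality and price terms and does not depend on $x$.

### B. Convergence and Stability

By (6), a change of state affects a user's comparison of two options only through the inner product. If she switches, she must switch against the direction in which the population moved. Averaging over users gives the following.

**Proposition 2.** *For all states $x$ and $y$,*

$$\langle H(x)-H(y),\,x-y\rangle\le0. \tag{7}$$

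The term $H(x)$ in (4) therefore never pushes two trajectories apart, while the term $-x$ pulls them together.

**Theorem 1.** *Let $0<q_1<q_2$, $\gamma_1,\gamma_2,\rho>0$, $0<\eta\le1$, and $p,\Delta\in\mathbb R$. Any two solutions of (4) satisfy*

$$\|x(t)-y(t)\|\le e^{-\rho t}\,\|x(0)-y(0)\|,\qquad t\ge0. \tag{8}$$

*There is exactly one equilibrium $\bar x$. It lies in $X$, it is asymptotically stable, and every solution converges to it, regardless of the initial adoption levels.*

This is Theorem 1 of [1], with the estimate (8) added. The exponent is attained: if prices are so high that $H=0$ on $X$, then $x(t)=e^{-\rho t}x(0)$. An equilibrium on the border between two of the regions of [1], where the Jacobian need not exist, requires no separate treatment.

At zero coverage the two plans differ only in price, and the dynamics reduce to a scalar equation.

**Result 1.** *Let $\eta=0$, keep the other assumptions of Theorem 1, and resolve ties between the two plans in favor of the base plan. Then there is a unique equilibrium. It is asymptotically stable and attracts every solution.*

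## IV. Extensions

### A. Nonlinear Congestion and Nonuniform Valuations

The authors of [1] remark that local stability and convergence persist for continuously differentiable, strictly monotone congestion terms. They examine nonuniform valuations numerically. The argument behind Prop. 2 covers both changes at once and also gives uniqueness.

Replace $\gamma_i\ell_i(x)$ in (1) and (2) by $c_i(\ell_i(x))$, where $c_i=-T_i$ in the notation of [1]. Replace $d\theta$ in (3) by $dF(\theta)$, where $F$ is the distribution function of $\theta$.

**Theorem 2.** *Let $0<q_1<q_2$, $\rho>0$, $0<\eta\le1$, and $p,\Delta\in\mathbb R$. Suppose that $c_1,c_2:[0,1]\to\mathbb R$ are continuous and strictly increasing, and that $F$ is continuous. Then from each point of $X$ there is a solution of (4) in $X$ for all $t\ge0$. There is exactly one equilibrium in $X$. It is asymptotically stable relative to $X$, and every solution in $X$ converges to it.*

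### B. Multiple WSPs

Appendix D of [1] adds a competitor, whose plan has adoption $x_3$ and utility $\theta q_3+T_3(x_3)-p_3$. It lists the possible orderings of six thresholds as a first step toward analyzing the dynamics. With linear congestion, convergence follows without that list.

**Result 2.** *Under the assumptions of Theorem 1, add a plan with utility $\theta q_3-\gamma_3x_3-p_3$. Suppose that $\gamma_3,q_3>0$ and that $q_3$ differs from both $q_1$ and $(1-\eta)q_1+\eta q_2$. Then Theorem 1 holds on the three-dimensional simplex, with $\gamma_3u_3v_3$ added to the inner product (5).*

## V. Conclusion

In the linear model of [1] with positive coverage, congestion costs define an inner product, and utility maximization makes the adoption dynamics a contraction in its norm. This yields the unique, globally stable equilibrium without locating it. The region-by-region formulas of [1] remain useful for computing that equilibrium and optimizing prices, but they are not needed to prove convergence.

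## Appendix A: Proofs

Subsections A–C contain the whole proof of the main theorem. We write $|\cdot|$ for the Euclidean norm.

### A. Proposition 1

The three utilities are affine in $\theta$, with distinct slopes $0<q_1<(1-\eta)q_1+\eta q_2$. Each pair of options is therefore tied at a single threshold $\tau_k(x)$, $k=1,2,3$, which is affine in $x$. A user can choose differently at $x$ and $y$ only if $\theta$ lies between $\tau_k(x)$ and $\tau_k(y)$ for some $k$. Hence

$$|H(x)-H(y)|\le\sqrt2\,\sum_k|\tau_k(x)-\tau_k(y)|. \tag{9}$$

So $H$ is Lipschitz on $\mathbb R^2$, and the Picard–Lindelöf theorem gives a unique solution for all $t\ge0$. If $x(0)\in X$, then

$$x(t)=e^{-\rho t}x(0)+\int_0^t\rho e^{-\rho(t-s)}H(x(s))\,ds \tag{10}$$

is a weighted average of points of $X$, and so lies in $X$. ∎

### B. Proposition 2

Fix $\theta$, and let $a=b(\theta,x)$ and $a'=b(\theta,y)$. Each is optimal at its own state, so by (6),

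$$w_\theta(a)-\langle a,x\rangle\ \ge\ w_\theta(a')-\langle a',x\rangle,$$

$$w_\theta(a')-\langle a',y\rangle\ \ge\ w_\theta(a)-\langle a,y\rangle.$$

Adding these gives $\langle a-a',x-y\rangle\le0$. Integrating over $\theta$ gives (7). ∎

### C. Theorem 1

For two solutions $x(t)$ and $y(t)$, (4) and (7) give

$$\frac{d}{dt}\|x-y\|^2=2\rho\,\langle H(x)-H(y),x-y\rangle-2\rho\,\|x-y\|^2\le-2\rho\,\|x-y\|^2 .$$

Thus $e^{2\rho t}\|x-y\|^2$ is nonincreasing, which is (8).

Take one solution in $X$ and apply (8) to it and its time shift. For all $s,t\ge0$,

$$\|x(t+s)-x(t)\|\le e^{-\rho t}\|x(s)-x(0)\|\le e^{-\rho t}\operatorname{diam}X .$$

By the Cauchy criterion, $x(t)$ converges to some $\bar x\in X$. Its velocity then converges to $\rho(H(\bar x)-\bar x)$. This limit must be zero because $x(t)$ is bounded, so $\bar x$ is an equilibrium.

Finally, taking $y(t)\equiv\bar x$ in (8) shows that every solution satisfies

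$$\|x(t)-\bar x\|\le e^{-\rho t}\|x(0)-\bar x\|.$$

Hence $\bar x$ is stable and attracts every solution. In particular, no other solution is constant, so $\bar x$ is the only equilibrium. ∎

### D. Result 1

One plan is never chosen: the bundle if $\Delta\ge0$, and the base plan otherwise. Its share $z$ obeys $\dot z=-\rho z$. Total adoption $s=x_1+x_{1+2}$ obeys $\dot s=\rho(h(s)-s)$, where

$$h(s)=1-\left[\frac{p+\min\{\Delta,0\}+\gamma_1s}{q_1}\right]_{[0,1]}$$

and $[\cdot]_{[0,1]}$ denotes truncation to $[0,1]$. The function $h$ is continuous and takes values in $[0,1]$, so it has a fixed point $\bar s\in[0,1]$. It is also nonincreasing, so $(h(s)-\bar s)(s-\bar s)\le0$. As in the proof of (8), this gives $|s(t)-\bar s|\le e^{-\rho t}|s(0)-\bar s|$. Since $(s,z)$ are linear coordinates for $x$, the result follows. ∎

### E. Theorem 2

The thresholds $\tau_k$ are now continuous functions on $X$, and (9) holds with $F\circ\tau_k$ in place of $\tau_k$. So $H:X\to X$ is continuous. Extend it to $\mathbb R^2$ by composing with the nearest-point projection onto $X$. The extension is continuous and bounded, so Peano's theorem gives solutions for all $t\ge0$. By (10), those starting in $X$ stay there.

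Brouwer's theorem states that a continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point. It provides an equilibrium $\bar x\in X$. Put $\bar\ell_i=\ell_i(\bar x)$ and $g_i(s)=c_i(s)-c_i(\bar\ell_i)$.

The utility of option $a$ is now a term independent of $x$, minus $\sum_i\ell_i(a)\,c_i(\ell_i(x))$. Add the two optimality inequalities at $x$ and $\bar x$, as in Subsection B, and integrate with respect to $F$. Since $H(\bar x)=\bar x$, we obtain

$$\sum_{i=1}^2 g_i(\ell_i(x))\,\big(\ell_i(H(x))-\bar\ell_i\big)\le0. \tag{11}$$

Define

$$V(x)=\sum_{i=1}^2\int_{\bar\ell_i}^{\ell_i(x)}g_i(s)\,ds .$$

Each $g_i$ is strictly increasing and vanishes at $\bar\ell_i$, and $(\ell_1,\ell_2)$ is invertible. Hence $V$ is continuous, $V(\bar x)=0$, and $V>0$ elsewhere on $X$. Along any solution in $X$,

$$\dot V=\rho\sum_i g_i(\ell_i(x))\big(\ell_i(H(x))-\ell_i(x)\big)\le-\rho\sum_i g_i(\ell_i(x))\big(\ell_i(x)-\bar\ell_i\big)\le-\rho V.$$

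The first inequality is (11). The second holds because $\int_u^v g\le g(v)(v-u)$ for any increasing $g$, whichever of $u,v$ is larger. Therefore $V(x(t))\le e^{-\rho t}V(x(0))$.

Given $\varepsilon>0$, compactness provides $m>0$ such that $x\in X$ and $V(x)<m$ imply $|x-\bar x|<\varepsilon$. The set $\{V<m\}$ is a neighborhood of $\bar x$ in $X$. No solution leaves it, and every solution eventually enters it. This proves stability and convergence, and hence uniqueness. ∎

### F. Result 2

Identify the four options with the vertices of the three-dimensional simplex. The enlarged form (5) is an inner product, and (6) holds for all four options. Their slopes in $\theta$ are distinct, so (9) holds with six thresholds. The rest of Subsections A–C applies unchanged. ∎

## Appendix B: Agreement with the Threshold Formulas

In [1, Section III-A], $H$ is written in terms of three thresholds. We check that this is the map (3). Let $Q=(1-\eta)q_1+\eta q_2>q_1$. The thresholds $\alpha=\theta_{(1,0)}$, $\beta=\theta_{(1+2,0)}$, and $\delta=\theta_{(1+2,1)}$ are defined by

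$$U_1=q_1(\theta-\alpha),\qquad U_{1+2}=Q(\theta-\beta),\qquad U_{1+2}-U_1=(Q-q_1)(\theta-\delta).$$

Comparing constant terms gives $Q\beta=q_1\alpha+(Q-q_1)\delta$. So $\beta$ is a weighted average of $\alpha$ and $\delta$ with positive weights. Apart from ties, the base plan is best when $\alpha<\theta<\delta$, and the bundle is best when $\theta>\max\{\beta,\delta\}$.

If $\alpha<\beta$, then $\beta<\delta$, and (3) becomes

$$H=\big([\delta]_{[0,1]}-[\alpha]_{[0,1]},\ 1-[\delta]_{[0,1]}\big).$$

Otherwise $\delta\le\beta\le\alpha$, and (3) becomes

$$H=\big(0,\ 1-[\beta]_{[0,1]}\big).$$

These are the expressions used in [1].
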